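# One conserved momentum makes SympNets universal at fixed depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal approximation theorems for symplectic networks (SympNets) let the depth grow as the error tends to zero. We prove that a single symmetry makes this unnecessary. If a smooth Hamiltonian with $d$ degrees of freedom conserves one component of linear momentum, then its flow over any sufficiently short, fixed time step is approximated on a given compact set, to arbitrary accuracy in the $C^r$ norm, by G-SympNets of depth $C^d r^{4d}$. Here $C$ is an absolute constant. Longer times multiply the depth by the number of steps. A depth independent of the accuracy also suffices when a component of angular momentum is conserved, and for an arbitrary Hamiltonian once one idle degree of freedom is adjoined. The idle variables need not be initialized. For $d\ge2$ the dependence on $r$ is unavoidable, since depth of order $r^{d-1}$ is necessary in general.

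## 1. Introduction

A network with one hidden layer approximates any smooth function together with its derivatives (Cybenko, 1989; Hornik et al., 1990). Only the width has to grow with the accuracy. When a geometric structure is built into every layer, it is no longer clear that width can play this role. We study the question for networks that preserve the symplectic structure.

Write the points of $\mathbb R^{2d}$ as $(p,q)$ and let $\omega=\sum dp_i\wedge dq_i$. A map is *symplectic* if it preserves $\omega$. The main example is the flow $\phi_t$ of a Hamiltonian system

$$\dot p=-\partial_qH(t,p,q),\qquad \dot q=\partial_pH(t,p,q).\tag{1}$$

**Definition 1.** A *shear* is a *kick* $(p,q)\mapsto(p+\nabla V(q),q)$ or a *drift* $(p,q)\mapsto(p,q+\nabla V(p))$, where $V\in C^\infty(\mathbb R^d)$.

Jin et al. (2020) introduced SympNets as compositions of trainable shears. Their theory contains two factorization results. Every symplectic matrix is a product of nine linear shears (Jin, Tang and Zhu, 2020). Every symplectic diffeomorphism of $\mathbb R^{2d}$ is a limit of products of nonlinear shears, by a theorem of Turaev (2003). The second result gives no bound on the number of factors. The later density theorems of Berger and Turaev (2022), Tapley (2024) and Feng et al. (2026) also allow this number to depend on the accuracy.

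There are good reasons to expect that it must. A shear contains a function of $d$ variables, whereas a Hamiltonian is a function of $2d$ variables. The number of shears needed to reproduce a Taylor jet therefore grows with its order (Dragt and Abell, 1993; Løw et al., 2013). In recent experiments, He (2026) found no gain from widening the potentials, and concluded that the expressivity of these architectures comes from depth alone.

The closest positive results that we know concern general coupling flows. Koehler et al. (2021) show that three layers suffice for approximation in Wasserstein distance, or when the input is padded with as many zeros as it has coordinates. Their layers are not symplectic, and these constructions do not control the map uniformly on an open set.

In this work we show that width alone suffices for a large class of Hamiltonian systems.

- One conserved linear momentum gives a depth independent of the accuracy. This covers isolated systems of interacting particles, including the $n$-body problem.
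- The approximation is uniform, with $r$ derivatives and no exceptional set. Separability and integrability are not assumed.
- For short time steps the depth depends only on $d$ and $r$.
- One conserved angular momentum also suffices, away from the fixed points of the rotation.
- Every Hamiltonian system is covered after adjoining one idle degree of freedom, whatever its dimension.

The target maps still depend on an arbitrary function of $2d-1$ variables, so the symmetry does not remove the mismatch between the numbers of variables.

Section 2 defines the depth of a map. Section 3 describes the networks that we use. Section 4 states the theorems, Section 5 applies them to standard examples, and Section 6 concludes. The main proofs are in Appendix A.

## 2. Problem setup

A *gradient module* is a shear with $\nabla V(x)=M^T\mathrm{diag}(a)\,\sigma(Mx+b)$, where $\sigma$ is the sigmoid. Its width is the number of rows of $M$. A *G-SympNet of depth $N$* is a composition of $N$ gradient modules of arbitrary widths. We use two facts from Jin et al. (2020, Lemmas 1 and 3, and Theorem 3).

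- **(F1)** For every $r$, each shear is a limit of gradient modules in $C^r$ on compact sets.
- **(F2)** Each linear symplectic map is a composition of nine shears.

**Definition 2.** Let $r\ge1$ and let $F:\Omega\to\mathbb R^{2d}$ be smooth, with $\Omega\subset\mathbb R^{2d}$ open. The *depth* $D_r(F)$ is the least $N$ such that $F$ can be approximated arbitrarily well in $C^r$, on each compact subset of $\Omega$, by compositions of $N$ shears. It is $\infty$ if there is no such $N$.

By (F1), a map with $D_r(F)\le N$ is approximated in the same sense by G-SympNets of depth $N$. Our problem is to prove that $D_r(\phi_t)$ is finite and to bound it.

Throughout, $|\cdot|$ is the maximum norm, $B_R=\{|z|<R\}$, and $C$ denotes absolute constants. *Small* and *close to the identity* refer to the $C^\infty$ topology on the indicated set. The required closeness may depend on the dimension and on $R$, but never on $r$ or on the accuracy. For smooth maps, $O(|w|^K)$ means that all Taylor coefficients in $w$ of order less than $K$ vanish at $w=0$.

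## 3. Architecture

Our networks are ordinary G-SympNets. It is convenient to group their layers into larger modules.

### 3.1. Point modules

Let $(y,\eta)$ be one position and its momentum. For an increasing diffeomorphism $f$ of $\mathbb R$, the *point module* of $f$ is $(y,\eta)\mapsto(f(y),\eta/f'(y))$. It leaves the other coordinates unchanged. Point modules form a group.

**Lemma 1.** *A point module has depth at most 3.*

*Proof.* Apply the three shears
$$\eta\mapsto\eta+\lambda y,\qquad y\mapsto y+f(\eta/\lambda)-\eta/\lambda,\qquad \eta\mapsto\eta-\lambda f^{-1}(y)$$
in this order. With $\tilde y=y+\eta/\lambda$, the result is
$$\Big(f(\tilde y)-\eta/\lambda,\ \ \lambda\big[\tilde y-f^{-1}(f(\tilde y)-\eta/\lambda)\big]\Big).$$
This extends smoothly to $1/\lambda=0$, where it equals $(f(y),\eta/f'(y))$. ∎

Producing point transformations from large kicks is a familiar device in bilinear control; compare Beauchard and Pozzoli (2024).

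### 3.2. Fibred modules

Split the coordinates into $z\in\mathbb R^{2k}$, positions $\theta\in\mathbb R^m$ and their momenta $\pi\in\mathbb R^m$. A symplectic map is *fibred* if it preserves $\theta$. It then commutes with the flows of the functions $\theta_i$, which translate $\pi$. Hence it has the form
$$(z,\theta,\pi)\mapsto\big(\varphi_\theta(z),\ \theta,\ \pi+\mu(z,\theta)\big).\tag{2}$$
The *fibre maps* $\varphi_\theta$ are symplectic. A *fibred module* is a fibred diffeomorphism of the whole space.

For $k=0$ a fibred module is a single kick. For $m=1$ the class contains the flows with a conserved linear momentum, in suitable linear coordinates. We pass from the first case to the second by induction on $k$.

### 3.3. Gates

Write $w=(y,\eta)\in\mathbb R^2$.

**Definition 3.** Let $\varphi:B_R\to\mathbb R^{2k}$ be a symplectic embedding. A *gate of order $K$* for $\varphi$ is a symplectic diffeomorphism $G$ of $\mathbb R^{2k}\times\mathbb R^2$ such that

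- **(G1)** $G$ commutes with a translation $y\mapsto y+L$, where $L>0$;
- **(G2)** $\|DG-I\|\le 1/10$ everywhere, in the operator norm;
- **(G3)** $G(z,w)=(\varphi(z),w)+O(|w|^K)$ for $z\in B_R$.

A gate is accurate only when $w$ is near $L\mathbb Z\times\{0\}$. After a dilation of the whole space we may assume that $L=1$.

### 3.4. Three-pass networks

Fix a smooth nondecreasing function $\varsigma$ with $\varsigma(s+1)=\varsigma(s)+1$ and $\varsigma=0$ on $[-0.45,0.45]$. Fix a smooth $\gamma$ with $\gamma'>0$, such that $\gamma(s)=s-\frac12$ for $s\le0.2$ and $\gamma(s)=s$ for $s\ge0.3$. For $0<\delta<1$ define three increasing diffeomorphisms of $\mathbb R$ by
$$a(s)=\delta s+(1-\delta)\varsigma(s),\qquad b(s)=a(s-\tfrac12),$$
$$c=\delta\gamma\ \text{ on }[0.2,0.3],\qquad c=a\ \text{ on }[0.3,0.7],\qquad c(s+\tfrac12)=c(s)+1 .$$
Note that $c=b$ on $[-0.2,0.2]$.

Let $\hat a$ be the point module of $y\mapsto a(y/\delta^2)$ and put $G_a=\hat a^{-1}G\hat a$. Define $G_b$ and $G_c$ in the same way. The *three-pass network* of a gate $G$ of period 1 is
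$$\Psi_\delta=G_b\circ G_c^{-1}\circ G_a .\tag{3}$$

The first and third passes are accurate on two overlapping families of thin slabs. Where one of them is inaccurate, the middle pass cancels it exactly. On the overlaps all three passes are accurate. We will deduce that $\Psi_\delta\to\varphi\times\mathrm{id}$ as $\delta\to0$. The gate remains fixed in this limit, and so does the depth.

## 4. Theory of fixed-depth SympNets

### 4.1. Algebraic properties

**Lemma 2.**

1. *$D_r(F\circ F')\le D_r(F)+D_r(F')$ and $D_r(F\times\mathrm{id})\le D_r(F)$. A bound on $D_r$ passes to $C^r$ limits on compact sets. Conjugation by a translation or a dilation does not change $D_r$.*
2. *If $F:\Omega\to\mathbb R^{2d}$ is an embedding, then $D_r(F^{-1})=D_r(F)$.*
3. *If moreover $\tau$ is a diffeomorphism of $\mathbb R^{2d}$ with compact support in $\Omega$, then $F\tau F^{-1}$, extended by the identity to $\mathbb R^{2d}$, has depth at most $2D_r(F)+D_r(\tau)$.*

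*Proof.* Part 1 follows from the continuity of composition, and from the fact that translations and dilations conjugate shears to shears.

Let $\psi_n\to F$ be compositions of shears. They are globally injective, so the inverse function theorem gives $\psi_n^{-1}\to F^{-1}$ in $C^r$ on compact subsets of $F(\Omega)$. This proves part 2.

The map $\psi_n\tau\psi_n^{-1}$ is the identity outside $\psi_n(\operatorname{supp}\tau)$. For large $n$ this set lies in a fixed compact subset of $F(\Omega)$. Hence $\psi_n\tau\psi_n^{-1}\to F\tau F^{-1}$ on all of $\mathbb R^{2d}$. ∎

### 4.2. Approximation properties

In Theorems 1–3, $\mathcal O\subset\mathbb R^{2d}$ is open and $H\in C^\infty([0,T]\times\mathcal O)$. The set $W\subset\mathcal O$ is compact, and the solutions of (1) starting in $W$ exist up to time $T$. We put
$$N(d,r)=C_0^{\,d}\,r^{4d},$$
where $C_0$ is a sufficiently large absolute integer constant.

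**Theorem 1 (Fixed-depth approximation theorem).** *Suppose that $\mathcal O$ and $H$ are invariant under the translations along some nonzero vector of $\mathbb R^{2d}$. Then there is $h_0>0$ with the following property. For all $t\in(0,T]$, $r\ge1$ and $\epsilon>0$, there is a G-SympNet $\psi$ of depth at most $\lceil t/h_0\rceil N(d,r)$ such that*
$$\|\psi-\phi_t\|_{C^r(W)}<\epsilon .$$

**Theorem 2 (One idle degree of freedom).** *For arbitrary $H$ there is $h_0>0$ with the following property. For all $t\in(0,T]$, $r\ge1$, $\epsilon>0$ and compact $W'\subset\mathbb R^2$, there is a G-SympNet $\psi$ on $\mathbb R^{2d+2}$ of depth at most $\lceil t/h_0\rceil N(d,r)$ such that*
$$\|\psi-\phi_t\times\mathrm{id}\|_{C^r(W\times W')}<\epsilon .$$

Every symplectic diffeomorphism $\Phi$ of $\mathbb R^{2d}$ is such a flow map. Indeed, $(\Phi(s\,\cdot)-\Phi(0))/s$ joins $\Phi-\Phi(0)$ to a linear map, the affine symplectic group is connected, and symplectic isotopies of $\mathbb R^{2d}$ are Hamiltonian.

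The two extra variables in Theorem 2 enter in an unknown state and are returned to it. In this respect they resemble the borrowed bits of reversible and quantum circuits (Barenco et al., 1995).

**Theorem 3 (Angular momentum).** *Let $Z\ne0$ be a skew-symmetric $d\times d$ matrix. Suppose that $\mathcal O$ and $H$ are invariant under the rotations $(p,q)\mapsto(e^{sZ}p,e^{sZ}q)$, and that $W$ contains no point with $Zp=Zq=0$. Then for every $r\ge1$ there is $N$ such that G-SympNets of depth $N$ approximate $\phi_T$ arbitrarily well in $C^r(W)$.*

No single depth works for all $r$.

**Theorem 4 (Lower bound).** *Let $d\ge2$. There are Hamiltonians independent of $p_d$ whose time-one maps $\Phi$ are arbitrarily close to the identity and satisfy*
$$D_r(\Phi|_{B_1})\ \ge\ \frac{\binom{2d+r}{2d-1}-2d}{\binom{d+r+1}{d}}\ \ge\ c_d\,r^{d-1}\qquad\text{for all } r\ge1,$$
*where $c_d>0$ depends only on $d$.*

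The maps in Theorem 4 are thus not finite products of shears. Nevertheless, for each $r$, they are $C^r$ limits of products of a fixed length.

## 5. Examples

### 5.1. The pendulum and the double pendulum

Theorem 2 applies to both systems. Their flows are approximated at fixed depth by networks on $\mathbb R^4$ and $\mathbb R^6$, respectively.

Without gravity, the Hamiltonian of the double pendulum depends on the angles only through $q_1-q_2$. Theorem 1 then applies on the original phase space, although this Hamiltonian is not separable.

### 5.2. The three-body problem

Let $\mathcal O$ be the set of collision-free states. Translating all bodies by the same vector preserves $\mathcal O$ and $H$. By Theorem 1, G-SympNets of one fixed depth approximate the flow on any compact set of initial states that do not collide by time $T$. No coordinates are added.

The same holds for any number of bodies, for molecular systems with smooth pair potentials, and for periodic Fermi–Pasta–Ulam–Tsingou chains.

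## 6. Summary

The bounded factorization of symplectic matrices has a nonlinear counterpart. Near the identity, symplectic maps with one conserved linear momentum lie in the $C^r$ closure of the products of $N(d,r)$ shears. For fixed $d\ge2$, the optimal number lies between constant multiples of $r^{d-1}$ and $r^{4d}$.

These results concern expressivity. We do not bound the widths, and the individual layers become badly conditioned as $\epsilon\to0$. The theorems are therefore compatible with the experiments of He (2026). We have not decided whether a smooth system with no symmetry has finite depth on its own phase space.

## Appendix A. Proofs of the approximation theorems

We prove the following statement by induction on $k$.

> **$(S_k)$** For every $R$, if a symplectic map $\varphi:\overline B_{R+1}\to\mathbb R^{2k}$ is sufficiently close to the identity, then for all $r\ge1$ the map $\varphi\times\mathrm{id}$ has depth at most $N_k(r)=(C_1r^4)^k$ on $B_R\times\mathbb R^2$.

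Here $C_1$ is an absolute constant. The statement $(S_0)$ is trivial.

### A.1. Three local constructions

**Lemma 3 (Cut-off).** *Let a fibred map be defined and close to the identity for $|(z,\theta)|\le R+1$. Then it agrees, for $|(z,\theta)|\le R$, with a fibred module that is close to the identity and equals it for $|(z,\theta)|\ge R+1$. The case $m=0$ is allowed, and the construction respects smooth dependence on parameters.*

*Proof.* On a slightly smaller domain the map $(p,q)\mapsto(P,Q)$ is given by
$$p=P+\partial_qS(P,q),\qquad Q=q+\partial_PS(P,q),\tag{4}$$
with a small generating function $S$, normalized by $S(0)=0$ (Hairer et al., 2006, Section VI.5). The map preserves $\theta$ exactly when $S$ is independent of the momenta of $\theta$. Multiply $S$ by a fixed cut-off function of the other variables. ∎

**Lemma 4 (Straightening).** *Let $\ell$ be one of the coordinates of $z$ or $\pi$. Let $f(z,\theta)$ be small and supported in $B_{R+1}$. Then there is a fibred module $\Gamma$, close to the identity and depending smoothly on $f$, with $\ell\circ\Gamma=\ell+f$ for $|(z,\theta)|\le R$.*

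*Proof.* We use the wave operator of classical scattering. Let $\Gamma$ be the flow of $\ell+f$ for time $-(2R+3)$, followed by the flow of $\ell$ for time $2R+3$. The changes of $\theta$ cancel, and $\Gamma$ is close to the identity.

The first flow conserves $\ell+f$. It moves the coordinate conjugate to $\ell$ by approximately $2R+3$, so it takes the given points to the region where $f=0$. The second flow conserves $\ell$. ∎

For $k\ge1$ write
$$z=(\zeta,u),\qquad \zeta\in\mathbb R^{2k-2},\qquad u=(x,\xi),\qquad w=(y,\eta),$$
where $x,y$ are positions and $\xi,\eta$ are their momenta. If $A$ is a $2\times2$ matrix with $\det A=-1$, the two components of
$$X^A=u+Aw$$
Poisson-commute. A linear symplectic change of $(u,w)$ therefore turns them into positions.

Call a symplectic map *$A$-fibred* if it preserves $X^A$. Such a map is fibred in the new coordinates, with fibre variable $\zeta$ and $m=2$. It commutes with translations by the Lagrangian plane $E_A=\{X^A=0\}$ of the $(u,w)$-space.

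**Lemma 5 (Matching).** *Let $e,e':\overline B_{R+2}\to\mathbb R^{2k+2}$ be symplectic embeddings close to $z\mapsto(z,0)$, with $X^A\circ e=X^A\circ e'$. Then $\Gamma\circ e=e'$ on $B_{R-1}$ for some $A$-fibred module $\Gamma$ that is close to the identity and equals it for $|(\zeta,X^A)|\ge R+1$.*

*Proof.* The map $(\zeta,X^A)\circ e$ is close to the identity. So every point with $|(\zeta,X^A)|\le R+1$ is uniquely of the form $e(z)+v$ with $v\in E_A$. Put
$$\Gamma(e(z)+v)=e'(z)+v .$$
This map preserves $X^A$ and is close to the identity.

The pull-back of $\omega$ by $(z,v)\mapsto e(z)+v$, evaluated on tangent vectors $(z_1,v_1)$ and $(z_2,v_2)$, is
$$\omega(z_1,z_2)+\omega(De\,z_1,v_2)+\omega(v_1,De\,z_2).$$
For $v\in E_A$, the linear form $\omega(\cdot,v)$ is a combination of the components of $X^A$. The expression is therefore the same for $e$ and $e'$, and $\Gamma$ is symplectic. Now apply Lemma 3. ∎

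### A.2. Convergence of three-pass networks

**Proposition 1.** *If $G$ is a gate for $\varphi$ of period 1 and order $K=2r+2$, then $\Psi_\delta\to\varphi\times\mathrm{id}$ in $C^r$ on compact subsets of $B_R\times\mathbb R^2$.*

*Proof.* Use $s=y/\delta^2$ as the coordinate in the source and the target of $\Psi_\delta$. Then
$$\hat a(z,s,\eta)=\big(z,\ a(s),\ \delta^2\eta/a'(s)\big),$$
and similarly for $b$ and $c$. By (G1), each pass commutes with $s\mapsto s+1$. Restrict $z$ to a compact subset of $B_R$, and let $|\eta|\le P-1$ with $P\ge2$. It suffices to prove, for $s$ in one period, that
$$\Psi_\delta=\varphi\times\mathrm{id}+O(\delta^{K-1})\quad\text{in }C^r\text{ with respect to }(z,s,\eta).\tag{5}$$
Returning to $y$ costs a factor of at most $\delta^{-2r}$, which leaves an error $O(\delta)$. We need two observations.

*Accuracy.* Suppose that $a(s)=n+\delta g(s)$ on an interval, where $n\in\mathbb Z$, $g'>0$, and $g$ is independent of $\delta$. There,
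$$\hat a(z,s,\eta)=\big(z,\ n+\delta g(s),\ \delta\eta/g'(s)\big).$$
By (G3), in the variables $(z,(y-n)/\delta,\eta/\delta)$ the gate equals $\varphi\times\mathrm{id}+O(\delta^{K-1})$ in $C^r$ on compact sets. Hence $G_a$ satisfies (5) on compact subsets of the interior of the interval. The same applies to $b$ and $c$, and to the inverse passes with $\varphi^{-1}$ in place of $\varphi$.

*Confinement.* Let $0.31\delta\le y\le1-0.31\delta$ and $|\eta|\le P\delta$. We claim that, for small $\delta$, the $y$-coordinate of $G(z,y,\eta)$ lies in $(0.3\delta,\,1-0.3\delta)$.

Suppose that $y\le\frac12$; the other half is treated in the same way from the endpoint 1. If $y\le P\delta$, then $y$ changes by $O(\delta^K)$, by (G3). If $y\ge P\delta$, compare with the point $(z,0,0)$, whose $y$-coordinate does not change. By (G2), $y$ changes by at most $(y+|\eta|)/9\le y/4$. This proves the claim. Since $\|DG^{-1}-I\|\le1/9$, it also holds for $G^{-1}$, with $z$ in a compact subset of $\varphi(B_R)$.

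We now cover a period by open intervals.

*Case 1: $0.32<s<0.68$.* Since $a'\ge\delta$, confinement applies to $\hat a(z,s,\eta)$. Its image under $G$ has $y$-coordinate in $a((0.3,0.7))$, where $\hat c\hat a^{-1}$ is the identity. Therefore
$$G_c^{-1}G_a=\hat c^{-1}G^{-1}(\hat c\hat a^{-1})G\hat a=\hat c^{-1}\hat a=\mathrm{id}$$
at our point, and $\Psi_\delta=G_b$. As $b(s)=\delta(s-\frac12)$ on $[0.05,0.95]$, accuracy gives (5).

*Case 2: $|s|<0.18$.* Here $a(s)=\delta s$, so $G_a$ satisfies (5). Its value has $|s|<0.19$, $|\eta|\le P$, and $z$ in a compact subset of $\varphi(B_R)$. On $[-0.2,0.2]$ we have $b(s)=c(s)=a(s+\frac12)-1$. Confinement for $G^{-1}$ shows, as in Case 1, that $G_bG_c^{-1}$ fixes this value. Hence $\Psi_\delta=G_a$.

*Case 3: $0.17<s<0.33$ or $0.67<s<0.83$.* On $[0.1,0.4]$ the functions $a,b,c$ are
$$\delta s,\qquad \delta(s-\tfrac12),\qquad \delta\gamma(s).$$
On $[0.6,0.9]$ they are
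$$1+\delta(s-1),\qquad \delta(s-\tfrac12),\qquad 1+\delta\gamma(s-\tfrac12).$$
All three passes are accurate, and (5) follows from $\varphi\varphi^{-1}\varphi=\varphi$. ∎

### A.3. Construction of gates

**Proposition 2.** *Let $k\ge1$ and $R>0$. There is $R'>R$ with the following property. If a symplectic map $\varphi$ is sufficiently close to the identity on $\overline B_{R+1}$, then for every $K\ge2$ it has a gate of order $K$ on $B_R$ with at most $CK^2$ factors.*

*After a linear symplectic change of $(u,w)$, each factor is a fibred module with $m=2$ and fibre variable $\zeta$. Its fibre maps are supported in $B_{R'}$. They lie in any prescribed neighbourhood of the identity if $\varphi$ is close enough to the identity, and the required closeness is independent of $K$.*

*Proof.* By Lemma 3, after increasing $R$ we may assume that $\varphi$ is a global diffeomorphism supported in $B_R$. Put $R'=R+12$. Every $A$-fibred factor below is supported in $\{|(\zeta,X^A)|<R'\}$. We use the matrices $A_0,A_1$ defined by
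$$X^{A_0}=(x+y,\ \xi-\eta),\qquad X^{A_1}=(x+y+\eta,\ \xi-\eta),$$
and their products with rotations of the $w$-plane.

**Step 1: writing a function into $y$.** Let $f(z)$ be small and supported in $B_{R+2}$. The functions $(\eta,-x)$ are momenta conjugate to $X^{A_0}$. Lemmas 4 and 3 give an $A_0$-fibred module $\Gamma_1$, close to the identity, with
$$\eta\circ\Gamma_1=\eta+f(\zeta,X^{A_0})\qquad\text{for }|(\zeta,X^{A_0})|\le R+8 .$$
The embeddings $z\mapsto\Gamma_1(z,0,0)$ and $z\mapsto(z,f(z),0)$ are symplectic. On both, $X^{A_1}$ equals $(x+f(z),\xi)$. Lemma 5 gives an $A_1$-fibred module $\Gamma_2$ that takes the first to the second on $B_{R+5}$.

Put $\mathcal W_f=\Gamma_2\Gamma_1$. Both factors commute with the translations $(x,y)\mapsto(x-t,y+t)$. Hence
$$\mathcal W_f(z,y,0)=\big(z,\ y+f(\zeta,x+y,\xi),\ 0\big)\qquad(z\in B_{R+4},\ |y|<1).\tag{6}$$
At $w=0$, the derivative of $\mathcal W_f$ thus takes $\partial_y$ to $(1+f_x)\partial_y$. Since $\mathcal W_f$ is symplectic and $\omega(\cdot,\partial_y)=d\eta$, we obtain
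$$\eta\circ\mathcal W_f=(1+f_x(z))^{-1}\eta+O(|w|^2).\tag{7}$$

**Step 2: the correct map at $w=0$.** Put $f=x\circ\varphi-x$ and $g=\xi-\xi\circ\varphi^{-1}$. The embeddings
$$z\mapsto(z,f(z),0),\qquad z\mapsto\big(\varphi(z),0,g(\varphi(z))\big)$$
are symplectic. On both, $X^{A_0}$ equals $(x\circ\varphi,\xi)$. Let $\Gamma_3$ match them, by Lemma 5.

Conjugating $\mathcal W_g$ by a quarter turn of the $w$-plane gives a map $\mathcal W'_g$ with $\mathcal W'_g(z,0,0)=(z,0,g(z))$. Then
$$G=(\mathcal W'_g)^{-1}\,\Gamma_3\,\mathcal W_f$$
has five factors, and $G(z,0)=(\varphi(z),0)$ on $B_{R+4}$. We now improve the error $E=(\varphi\times\mathrm{id})^{-1}G$ by composing $G$ on the right with correction blocks.

**Step 3: correction blocks.** Let $j\ge2$, and let $F(z)$ be smooth near $\overline B_R$. Let $\ell=y\cos\vartheta+\eta\sin\vartheta$, with $\cos\vartheta\ge\frac12$. Take $M\ge1$ such that $F/M$ is small. Integrating in $x$ and cutting off, we find a small $f$, supported in $B_{R+2}$, with
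$$(1+f_x)^{-j}=1+F/M\quad\text{near }\overline B_R .$$
Let $\mathcal W$ be the conjugate of $\mathcal W_f$ by a rotation of the $w$-plane, chosen so that (7) holds with $\ell$ in place of $\eta$.

Fix $\chi\in C_c^\infty((-1,1))$ equal to 1 near 0. For $0<\rho\le1$, let $\Delta$ be the time-one flow of $M\chi(\ell/\rho)\ell^j$. In rotated coordinates it is a kick. Our block is the product of six factors
$$\mathcal C=\mathcal W^{-1}\Delta\,\mathcal W\,\Delta^{-1}.$$
By (7), the map $\mathcal W^{-1}\Delta\mathcal W$ is the time-one flow of a Hamiltonian
$$(M+F(z))\,\ell^j+O(|w|^{j+1}).$$

Write $Y_h$ for the Hamiltonian vector field of $h$ in the $w$-plane, with $z$ regarded as a parameter. For $j=2$, the block fixes the points $(z,0)$ near $\overline B_R\times\{0\}$, and there
$$D\mathcal C=\mathrm{diag}\big(I,\ \exp(F(z)Y_{\ell^2})\big).\tag{8}$$
Here the linear vector field $Y_{\ell^2}$ is viewed as a matrix. For $j\ge3$, the terms of the flows that are nonlinear in the Hamiltonians are $O(|w|^{2j-3})$, and $2j-3\ge j$. Hence
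$$\mathcal C=\mathrm{id}+(0,Y_{F\ell^j})+O(|w|^j).\tag{9}$$

**Step 4: removing the error order by order.** The map $E$ is symplectic and fixes $B_{R+4}\times\{0\}$ pointwise. Its derivative there preserves the symplectic complement of that set. So it equals $\mathrm{diag}(I,\mathsf T(z))$, with $\mathsf T(z)\in SL_2(\mathbb R)$ close to $I$.

For three distinct forms $\ell_i$, the matrices $Y_{\ell_i^2}$ span $\mathfrak{sl}_2$. By the inverse function theorem,
$$\mathsf T^{-1}=\prod_{i=1}^3\exp(F_iY_{\ell_i^2})$$
with small smooth functions $F_i$. By (8), three blocks with $M=\rho=1$ give $E=\mathrm{id}+O(|w|^2)$.

Now suppose that $E=\mathrm{id}+O(|w|^{j-1})$ with $j\ge3$. Near $\overline B_R\times\{0\}$, the map $E$ has a generating function (4) whose gradient is $O(|w|^{j-1})$. Up to a constant, this function is $h(z,w)+O(|w|^{j+1})$, where $h$ is a homogeneous polynomial of degree $j$ in $w$. Thus
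$$E=\mathrm{id}+(0,Y_h)+O(|w|^j).$$
The $j$-th powers of $j+1$ distinct forms $\ell_i$ span these polynomials, so $-h=\sum_iF_i(z)\ell_i^j$. By (9), $j+1$ blocks give $E=\mathrm{id}+O(|w|^j)$. In these blocks $M$ is at our disposal. We choose it so large that their fibre maps are as close to the identity as required.

Continuing up to $j=K$ gives (G3), with at most $5+6\sum_{j=2}^K(j+1)$ factors.

**Step 5: periodicity and the derivative bound.** For all the matrices used, $|A(1,0)^T|$ is bounded below by a positive absolute constant. Choose $L$ to be a large multiple of $R'$. The conjugates of any one factor by the translations $y\mapsto y+nL$, $n\in\mathbb Z$, then have disjoint supports. For $\Delta$ this follows from $\cos\vartheta\ge\frac12$. Only the conjugate with $n=0$ can move a point of $\{|z|\le R+1,\ |w|\le1\}$.

Replace each factor by the product of all these conjugates. It remains fibred, with the same fibre maps. The points near $\overline B_R\times\{0\}$ stay in the set just named as they pass through the factors. So (G3) is unchanged, and (G1) holds.

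The five initial factors and the three blocks with $j=2$ tend to the identity, uniformly in $C^1$, as $\varphi$ does. For the blocks, this holds because $\mathcal W$ tends to the identity while $\Delta$ is fixed and has bounded derivatives. We may therefore assume that their product satisfies (G2) with $1/20$ in place of $1/10$.

In the blocks with $j\ge3$, the choice of $\rho$ does not affect Step 4. As $\rho\to0$, the function $M\chi(\ell/\rho)\ell^j$ tends to zero in $C^2$, so these blocks tend to the identity uniformly in $C^1$. A small $\rho$ gives (G2). ∎

### A.4. Dependence on parameters

The next proof uses two classical devices. One is a commutator with a map that displaces the support; see Burago et al. (2008). The other is a cover by a few families of separated cubes, as in Kolmogorov (1957).

**Proposition 3.** *Assume $(S_k)$, and let $m\in\{1,2\}$ and $R>0$. Let $\Phi$ be a fibred module of $\mathbb R^{2k+2m}$ whose fibre maps are all sufficiently close to the identity on $\overline B_{R+1}$. Then, for all $r\ge1$,*
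$$D_r\big(\Phi|_{\{z\in B_R\}}\big)\le C\,r^mN_k(r).$$
*No smallness of the derivatives in $\theta$ is required, and $C$ does not depend on $C_1$.*

*Proof.* For $k=0$ the map is one kick, so let $k\ge1$. Fix a compact cube $\Theta$ of values of $\theta$ and a bounded range of $\pi$. By Lemma 3, we may replace the fibre maps by a smooth family $\varphi_\theta$ that is unchanged on $B_R$, supported in $\overline B_{R+1}$, and close to the identity.

Let $\tau^s$ translate $\xi$ by $s$, and put $\Lambda=2R+2$. Then $\varphi_\theta=\varphi_\theta\tau^\Lambda\varphi_\theta^{-1}\tau^{-\Lambda}$ on $B_R$.

Choose $\beta\ge0$ in $C_c^\infty((-\frac34,\frac34)^m)$ with $\sum_{j\in\mathbb Z^m}\beta(\cdot-j)=1$. For $\delta>0$, consider the finitely many cubes $Q_j=\{|\theta-\delta j|<\frac78\delta\}$ that meet $\Theta$. Divide them into $2^m$ classes $\nu$ according to the parities of the entries of $j$. Cubes in the same class have disjoint closures. Let $t_\nu(\theta)$ be the sum of $\beta(\theta/\delta-j)$ over the class $\nu$. On $B_R\times\Theta$ we have
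$$\varphi_\theta=\Big(\prod_\nu\varphi_\theta\,\tau^{\Lambda t_\nu(\theta)}\varphi_\theta^{-1}\Big)\tau^{-\Lambda}.\tag{10}$$
All intermediate points in (10) lie in $B_{R_1-1}$, where $R_1=3R+4$. The translation $\tau^{\Lambda t_\nu(\theta)}$ is the fibre map of the kick $\kappa_\nu$ with potential $\Lambda t_\nu(\theta)x$.

**Step 1: compact support.** We claim that there is $R_2>R_1$, independent of $\delta$ and $r$, with the following property. For every $P$, some product $\tilde\kappa_\nu$ of four shears equals $\kappa_\nu$ on $\{|z|\le R_1,\ |\pi|\le P\}$ and has compact support in
$$\Omega_\nu=\Big\{z\in B_{R_2},\ \theta\in\bigcup_{j\in\nu}Q_j\Big\}.$$

Write $z=(p_z,q_z)$. Let $\kappa$ be the kick with potential $V=\Lambda t_\nu(\theta)x\chi_0(q_z)$, where $\chi_0$ is supported in $B_{R_1+2}$ and equals 1 on $B_{R_1+1}$. It changes $p_z$ by at most a constant $M_0$ independent of $\delta$. Let $\Delta$ be the drift with potential
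$$V'=(2R_1+3)\,\xi\,\chi_1(p_z)\chi_2(\pi/P').$$
Here $\chi_1,\chi_2$ are fixed cut-off functions, equal to 1 on $B_{R_1+M_0+1}$ and $B_1$, and $P'$ is large. Put $\tilde\kappa_\nu=\Delta^{-1}\kappa^{-1}\Delta\kappa$.

On the given set, $\Delta$ moves the image of $\kappa$ off the support of $V$, so $\tilde\kappa_\nu=\kappa_\nu$ there. If a point $(p,q)$ of the whole space is moved by $\tilde\kappa_\nu$, then two conditions hold:

- $q$ or $q+\nabla V'(p)$ lies in $\operatorname{supp}V$;
- $p$ or $p+\nabla V(q)$ lies in $\operatorname{supp}V'$.

These conditions bound $\pi$. They bound $z$ independently of $\delta$ and $P'$. They also place $\theta$ within $O(1/P')$ of $\operatorname{supp}t_\nu$. A large $P'$ proves the claim.

**Step 2: local models.** Put $K=r+2$ and $s=\theta-\theta_0$, where $\theta_0$ ranges over a compact neighbourhood of $\Theta$. We construct fibred modules $F^{\theta_0}$, smooth in $\theta_0$, whose fibre maps satisfy
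$$F^{\theta_0}_\theta=\varphi_\theta+O(|s|^{K+1})\quad\text{near }\overline B_{R_1}.\tag{11}$$

Start with $\varphi_{\theta_0}\times\mathrm{id}$. Suppose that the error is $O(|s|^l)$ with $l\ge1$. Then
$$(F^{\theta_0}_\theta)^{-1}\varphi_\theta=\mathrm{id}+\sum_{\alpha_1+\dots+\alpha_m=l}s^\alpha Z_\alpha+O(|s|^{l+1}).$$
Each $Z_\alpha$ is a symplectic vector field on a cube. After shrinking the cube slightly, it has a compactly supported Hamiltonian $f_\alpha$, smooth in $\theta_0$.

For large $M$, Lemma 4 with $m=0$ gives a symplectic diffeomorphism $g$, as close to the identity as we wish, with $x\circ g=x+f_\alpha/M$ on $B_{R_1+1}$. Let $\kappa_\alpha$ be the time-one flow of $Ms^\alpha x$, which is a kick. Near $\overline B_{R_1}$, the fibre map of
$$(g^{-1}\times\mathrm{id})\,\kappa_\alpha\,(g\times\mathrm{id})\,\kappa_\alpha^{-1}\tag{12}$$
is the composition of the flows of $s^\alpha(Mx+f_\alpha)$ and $-s^\alpha Mx$. It equals $\mathrm{id}+s^\alpha Z_\alpha+O(|s|^{2l})$. Composing $F^{\theta_0}$ on the right with all the maps (12) improves the error to $O(|s|^{l+1})$.

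Fewer than $(K+1)^m$ such maps give (11). Apply $(S_k)$, with radius $R_2+1$, to $\varphi_{\theta_0}$ and to each $g$. For small $s$, the maps (12) and the kicks $\kappa_\alpha$ move $z$ arbitrarily little. So there is $\delta_0>0$, independent of $\theta_0$, such that $F^{\theta_0}$ has depth at most $n=Cr^mN_k(r)$ on $\{z\in B_{R_2},\ |s|<\delta_0\}$.

**Step 3: running the models in parallel.** For $\delta<\delta_0$, define an embedding $F_\nu$ of $\Omega_\nu$ by $F_\nu=F^{\delta j}$ over $Q_j$. We claim that $D_r(F_\nu)\le n+5$.

Number the cubes of the class by $i=1,2,\dots$, and take a compact subset $\mathcal K_i$ of $\Omega_\nu$ over the $i$-th cube. Approximate $F_\nu$ near $\mathcal K_i$ by a product $\psi_i$ of $n+1$ shears that alternate, starting with a kick. We may assume that $\psi_i(\mathcal K_i)$ lies over the same cube.

Let $v_i=iL(1,\dots,1)$, with $L$ large. A single kick, which reads $i$ from $\theta$, adds $iL$ to every momentum on $\mathcal K_i$. A single drift, which reads $i$ from the momenta, then adds $iL$ to every position. Thus two shears translate each $\mathcal K_i$ by $v_i$.

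Conjugate the factors of $\psi_i$ by this translation. At each stage, the images of the different sets $\mathcal K_i+v_i$ have disjoint $p$-projections and disjoint $q$-projections. The potentials at that stage can therefore be patched into one smooth potential. Two final shears, constructed like the first two and then inverted, take each $\psi_i(\mathcal K_i)+v_i$ back to $\psi_i(\mathcal K_i)$. This proves the claim.

**Step 4: convergence.** By Lemma 2, the map
$$\Phi_\delta=\Big(\prod_\nu F_\nu\tilde\kappa_\nu F_\nu^{-1}\Big)\tau^{-\Lambda}$$
has depth at most $2^m(2n+14)+1$. Take $\delta$ small and then $P$ large. On our compact set, $\Phi_\delta$ agrees with the fibred map obtained by using $\kappa_\nu$ in place of $\tilde\kappa_\nu$. Its fibre map $\varphi^\delta_\theta$ is the right side of (10), with $\varphi_\theta$ replaced by the local models.

In the variables $(z,\theta/\delta)$, the derivatives of each order of all the factors are bounded uniformly in $\delta$. By (11), the replacement changes the factors by $O(\delta^{K+1})$ in $C^K$. Returning to $\theta$, we obtain
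$$\varphi^\delta-\varphi=O(\delta)\quad\text{in }C^{r+2}(\overline B_R\times\Theta).$$

It remains to compare the momentum shifts $\mu_\delta$ and $\mu$ in (2). Let $\lambda=p_z\cdot dq_z$, and regard $\varphi$ as a map of $(z,\theta)$. Since (2) is symplectic, the form $\varphi^*\lambda-\lambda+\mu\cdot d\theta$ is closed. Hence, on $\overline B_R\times\Theta$,
$$(\varphi^\delta)^*\lambda-\varphi^*\lambda+(\mu_\delta-\mu)\cdot d\theta=dS_\delta$$
for some function $S_\delta$.

The $dz$-components give $\partial_zS_\delta\to0$ in $C^{r+1}$. So $S_\delta(z,\theta)-S_\delta(0,\theta)\to0$ in $C^{r+1}$. The $d\theta$-components now give
$$\mu_\delta-\nabla_\theta S_\delta(0,\theta)\to\mu\quad\text{in }C^r.$$
Composing $\Phi_\delta$ with one more kick therefore produces maps that converge to $\Phi$. ∎

### A.5. Proofs of Theorems 1 and 2

**Proof of $(S_k)$.** Assume $(S_{k-1})$. Take the gate of order $K=2r+2$ given by Proposition 2. Its factors preserve the open set $\{\zeta\in B_{R'}\}$, as do the point modules in $(y,\eta)$.

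On this set, each factor has depth at most $Cr^2N_{k-1}(r)+18$, by Proposition 3 and (F2). The network (3) consists of three copies of $G^{\pm1}$ and four point modules. By Lemmas 1 and 2, its depth is at most
$$3CK^2\big(Cr^2N_{k-1}(r)+18\big)+12\ \le\ C_1r^4N_{k-1}(r)$$
for a suitable absolute $C_1$. This bound does not depend on $\delta$. Proposition 1, applied after a dilation, proves $(S_k)$. The required closeness of $\varphi$ to the identity is independent of $r$, by Propositions 2 and 3. ∎

**Proof of Theorem 2.** Multiply $H$ by a compactly supported cut-off function equal to 1 near the trajectories from $W$. The flow becomes global, is supported in some $B_R$, and is unchanged near $W$.

There is $h_0>0$ such that $(S_d)$ applies to the flow over every time interval of length at most $h_0$. Compose $\lceil t/h_0\rceil$ such maps on the invariant set $B_R\times\mathbb R^2$, and use (F1). ∎

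**Proof of Theorem 1.** After a linear symplectic change of coordinates, the direction of invariance is that of $\pi=p_d$. By (F2), this costs 18 shears. Then $H$ is a function of $(t,z,\theta)$, with $\theta=q_d$ and $z\in\mathbb R^{2d-2}$.

Cut $H$ off in $(z,\theta)$, without changing it near the trajectories from $W$. The flow now consists of fibred modules that preserve some set $\{z\in B_R\}$. Over time intervals of length at most some $h_0$, all their fibre maps are close to the identity.

Proposition 3, with $k=d-1$ and $m=1$, bounds the depth of each step by $CrN_{d-1}(r)$. Composition and (F1) finish the proof. ∎

### A.6. Proof of Theorem 3

We first show that finite depth is a local property.

**Lemma 6.** *Let $\Phi$ be a symplectic diffeomorphism supported in $B_R$. If every point has a neighbourhood on which $D_r(\Phi)<\infty$, then $D_r(\Phi|_{B_R})<\infty$.*

*Proof.* By compactness, there is $\varepsilon>0$ such that $\Phi$ has finite depth on every open cube of side $\varepsilon$. Let $\mathcal G$ be the group generated by the finite products of shears that are supported in such a cube. By Lemma 2, $\Phi\tau\Phi^{-1}$ has finite depth for every $\tau\in\mathcal G$. If $\tau^{-1}(B_R)$ is disjoint from $B_R$, then $\Phi=\Phi\tau\Phi^{-1}\tau^{-1}$ on $B_R$. So it suffices to find such a $\tau$ in $\mathcal G$.

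Let $V(q)$ and $V'(p)$ be supported in cubes of side $\varepsilon/2$. For small $s$, the commutator of their time-$s$ flows belongs to $\mathcal G$. Taken in the appropriate order, it equals $\mathrm{id}+s^2Y+O(s^3)$, where $Y$ is the Hamiltonian vector field of the Poisson bracket $\{V,V'\}$.

For arbitrary compactly supported $V$ and $V'$, partitions of unity and bilinearity give $\tau_s\in\mathcal G$ with the same expansion. The maps $(\tau_{1/\sqrt n})^n$ converge uniformly to the time-one flow of $\{V,V'\}$. Take $V=3Rq_1$ and $V'=p_1^2/2$ on a large cube. On $B_R$, the limit translates $q_1$ by $\pm3R$. ∎

**Proof of Theorem 3.** The closure of the group of rotations is a compact torus, which also preserves $\mathcal O$ and $H$. By equivariance, the trajectories from $W$ avoid the fixed subspace $\{Zp=Zq=0\}$. Using a cut-off function averaged over the torus, we may assume that $H$ is invariant and has compact support disjoint from this subspace.

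Consider a point $(p^0,q^0)$ of the support. The map $(p,q)\mapsto(q,-p)$ is symplectic and commutes with the rotations, so we may assume that $Zq^0\neq0$. By the flow-box theorem, a local diffeomorphism $f$ near $q^0$ takes the vector field $Zq$ to $\partial_{q_1}$. Its lift
$$\hat f(p,q)=\big(Df(q)^{-T}p,\ f(q)\big)$$
is symplectic, and takes the generator of the rotations to $\partial_{q_1}$.

This lift has finite depth near our point. Up to affine maps, $f$ is tangent to the identity at $q^0$. It then factors locally as $f_2\circ f_1$, where $f_1$ preserves $q_1$ and $f_2$ changes only $q_1$. Near $q^0$, each $f_i$ agrees with a compactly supported diffeomorphism of the same form that is $C^1$-close to the identity. The straight-line isotopy to this diffeomorphism lifts to the flow of a Hamiltonian $p\cdot Y_t(q)$. This Hamiltonian is independent of $p_1$ for $f_1$, and of $p_2$ for $f_2$. Theorem 1 applies to both.

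On a small cube, $H\circ\hat f^{-1}$ is independent of $q_1$. It extends invariantly along the $q_1$-lines. Theorem 1 and Lemma 2 now show that the flow of $H$, over short time intervals, has finite depth near $(p^0,q^0)$.

By compactness, one bound on the length of these intervals works for the whole support. Outside the support the flow is the identity. Apply Lemma 6 to each of finitely many time steps, compose them, and use (F1). ∎

### A.7. Proof of Theorem 4

We use the classical count of Taylor coefficients; compare Løw et al. (2013).

Fix the types of $N$ shears. The $r$-jet at 0 of their composition is a polynomial function of the derivatives of orders $1,\dots,r+1$ of the potentials at the successive base points. Each potential contributes fewer than $\binom{d+r+1}{d}$ numbers.

Taking semialgebraic images, finite unions and closures does not increase the dimension of semialgebraic sets, and injective semialgebraic maps preserve it (Bochnak et al., 1998, Section 2.8). The jets of all maps of depth at most $N$ therefore lie in a closed semialgebraic set $\Sigma_{N,r}$ with
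$$\dim\Sigma_{N,r}\le N\binom{d+r+1}{d}.$$

Consider the Fréchet space of smooth functions $S(P_1,\dots,P_{d-1},q)$ supported in $\overline B_1$, with $S(0)=0$ and $dS(0)=0$. For small $S$, formula (4) defines a symplectic diffeomorphism $\Phi_S$ that fixes 0. The isotopy $\Phi_{tS}$ preserves $q_d$, so its Hamiltonian is independent of $p_d$.

The $r$-jet of $\Phi_S$ at 0 is an injective rational function of the $(r+1)$-jet of $S$. The latter ranges over an open subset of a space of dimension
$$n_r=\binom{2d+r}{2d-1}-2d .$$
If $N\binom{d+r+1}{d}<n_r$, the small functions $S$ for which the jet of $\Phi_S$ lies in $\Sigma_{N,r}$ thus form a relatively closed, nowhere dense set. There are countably many such pairs $(N,r)$. By Baire's theorem, there are arbitrarily small $S$ outside all these sets. This proves the first inequality.

The second inequality holds because $n_r$ is positive for $r\ge1$ and has degree $2d-1$ in $r$, while the denominator has degree $d$. ∎
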